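# Consensus across a Bottleneck in Delay Tolerant Networks: an Inverse-Ackermann Law for Almost Every Weight

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the consensus step of the distributed sub-gradient method when two nodes that meet mix their estimates with a fixed weight $a\in(0,1)$. The nodes occupy two regions, the larger of which has $m\ge4$ nodes. We ask how many meetings between the regions are needed, under the most favourable order of meetings, to bring the product of the weight matrices within $\varepsilon$ of the exact average. The usual analysis gives $O(\log(1/\varepsilon))$. We prove that, for fixed regions and almost every $a$, the answer is $(1+o(1))\,\alpha_{m-1}(1/\varepsilon)$ as $\varepsilon\to0$, or half of this if the regions have equal size. Here $\alpha_3=\log^*,\alpha_4,\dots$ is the inverse Ackermann hierarchy. The upper bound holds for every $a\ne1/2$, with an order of meetings tuned to $a$. As a case study, for every $a\neq1/2$ we construct Markov mobility models on five nodes in which one node takes part in a fraction $p\to0$ of the time slots, while consensus has exponential rate at least $p^{2/3+o(1)}$.

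**Key-words:** delay tolerant networks, consensus, gossip, lower bounds, Ackermann hierarchy

## 1 Introduction

In [1], Masiero and Neglia adapt the distributed sub-gradient method of [2, 3] to Delay Tolerant Networks (DTNs) whose mobility has memory. Their central technical statement, Proposition 3, is that the backward product of the weight matrices approaches the averaging matrix geometrically. The argument cuts time into blocks and gains a constant factor from each block in which the network mixes. If the nodes are split between two regions, each such block uses a meeting between the regions. Accuracy $\varepsilon$ is thus charged about $\log(1/\varepsilon)$ of these meetings, which are the scarce resource of a DTN.

We ask how far this accounting can be improved. The mobility models of [1] can repeat any finite sequence of meetings that connects the network, so we optimize over all sequences. We keep the update rule fixed: it is Rule 2 of [1], with the same weight $a$ at every meeting. For almost every $a$, and whenever one region has at least four nodes, we determine the optimum together with its leading constant. For example, a node that is remote from a group of four needs $(1+o(1))\log^*(1/\varepsilon)$ meetings. Each node added to the group moves the answer by exactly one level of the inverse Ackermann hierarchy.

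Earlier work measures consensus mostly by elapsed time. Rates have been expressed through connected time windows [4], through the spectral gap [5] or the minimum cut [6] for independent meetings, and through Lyapunov exponents for stationary ergodic ones [7]. The closest results known to us concern special weights. With $a=1/2$, exact consensus in finitely many meetings is possible if and only if the number of nodes is a power of two [8]. A sparse cut can also be overcome by giving a crossing link a special non-convex weight [9]. We know of no earlier $o(\log(1/\varepsilon))$ upper bound for a general fixed weight, nor of a matching lower bound.

We borrow several ideas. The contraction estimate in Lemma 1 follows [4], and the recursion over disconnected stretches of a sequence is in the spirit of Chazelle [10]. Sets generated by averaging operations with extremely small gaps appear in the theory of fusible numbers [11]. Our lower bound uses a hydra-type termination argument [12] and an elementary form of Cartan's minimum modulus estimate [13].

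Section 2 fixes the model and Section 3 states the results. Section 4 gives the construction and Section 5 the lower bound. Section 6 returns to Markov mobility, and Section 7 concludes. Three technical proofs are in the appendices.

## 2 Consensus Step's Overview

There are $M$ nodes. Under Rule 2 of [1], a meeting of nodes $i$ and $j$ multiplies the vector of estimates by
$$\mathbf A_{ij}=\mathbf I-a(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^T,\qquad 0<a<1 .$$
A *schedule* is a finite sequence of meetings. We identify it with its backward product $\mathbf W$.

For a set $S$ of nodes, the matrix $\mathbf E_S$ replaces the entries in $S$ by their mean and leaves the others unchanged. For the set of all nodes this is $\mathbf J=\mathbf 1\mathbf 1^T/M$. Note that
$$\mathbf A_{ij}=\mathbf E_{\{i,j\}}+(1-2a)(\mathbf I-\mathbf E_{\{i,j\}}). \tag{1}$$
The *error* of a schedule is $\|\mathbf W-\mathbf J\|$, in the spectral norm. All our factors have norm at most one, so changing some factors changes a product by at most the sum of the individual changes.

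Consider a schedule whose meetings are all inside $S$. Starting from the beginning, cut off shortest segments whose meetings form a connected graph on $S$, for as long as possible. We call these segments *sweeps*. The following lemma is proved in Appendix A.

**Lemma 1** (Sweeps). *Let $\mathbf W$ be a schedule inside $S$, $|S|\ge2$, with $s$ sweeps.*

1. *$\|\mathbf W-\mathbf E_S\|\le\kappa^s$, where $\kappa=(1-2a(1-a)/M^3)^{1/2}<1$.*
2. *If $|S|\ge3$, then $\mathbf W$ is a product of $3s+2$ schedules, each inside a proper subset of $S$.*

We write $\log$ for the logarithm in base 2 and $F^{(i)}$ for the $i$-th iterate of $F$. The Ackermann hierarchy and its inverses are defined, for integers $n\ge0$, by
$$F_1(n)=2n,\qquad F_{j+1}(n)=F_j^{(n)}(1),\qquad \alpha_j(x)=\min\{n\ge0:F_j(n)\ge x\}.$$
Thus $F_2(n)=2^n$, $F_3$ is the tower function, and $\alpha_3=\log^*$. The values $F_j(n)$ are non-decreasing in $j$ and $n$. From the definition,
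$$F_j(n+1)\ge2F_j(n)\ \ (j\ge2),\qquad F_j(n+1)\ge2^{F_j(n)}\ \ (j\ge3), \tag{2}$$
$$F_j^{(i)}(n)\le F_{j+1}\big(i+\alpha_{j+1}(n)\big). \tag{3}$$

## 3 Bridging Meetings in DTNs: Motivation and Results

Split the nodes into the regions $K=\{1,\dots,m\}$ and $V=\{m+1,\dots,M\}$, with $1\le q=|V|\le m$. A meeting is *bridging* if it involves a node of each region. One may think of two villages, or of a village and a remote sensor. Set
$$d=1\ \text{ if } q<m,\qquad d=2\ \text{ if } q=m .$$
All constants may depend on $a$, $m$ and $q$.

**Problem 1** (Bridging cost). *Determine $B(\varepsilon)$, the least number of bridging meetings in a schedule with error at most $\varepsilon$.*

**Proposition 1** (Construction). *Let $m\ge4$ and $a\ne1/2$. There is an integer $C$ such that, for every large $b$, some schedule with at most $b$ bridging meetings satisfies*
$$\|\mathbf W-\mathbf J\|\le \frac1{F_{m-1}(db-C)} .$$
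*For $a=1/2$ and $m\ge5$, the same holds with $F_{m-2}$ in place of $F_{m-1}$.*

**Proposition 2** (Lower bound). *Let $m\ge4$. For Lebesgue-almost every $a\in(0,1)$ there is an integer $C$ such that every schedule with $b$ bridging meetings satisfies*
$$\|\mathbf W-\mathbf J\|\ge \frac1{F_{m-1}(db+\log^*b+C)} .$$
*This also holds for $a=1/2$ when $M$ is prime.*

Applying $\alpha_{m-1}$ to the two bounds gives our main result.

**Corollary 1.** *For $m\ge4$ and almost every $a$,*
$$B(\varepsilon)=\frac{1+o(1)}{d}\,\alpha_{m-1}(1/\varepsilon)\qquad\text{as }\varepsilon\to0 .$$

Some weights must be excluded from Proposition 2. If $q=1$ and $a=m/(m+1)$, then $\mathbf E_K\mathbf A_{1M}\mathbf E_K=\mathbf J$, so one bridging meeting suffices for every $\varepsilon$.

The intuition behind Proposition 1 is as follows. Suppose that the imbalance between the regions is much smaller than the disagreement inside $K$. The nodes of $K$ can reduce their disagreement to almost exactly the value at which the next bridging meeting cancels the imbalance. The ratio of imbalance to disagreement is then far smaller than before, and the step can be repeated. A group of $k+1$ nodes tunes its disagreement by using many times the tuning ability of $k$ of its nodes. This produces one level of the hierarchy per node.

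## 4 Construction of Fast Schedules

Let $\mathcal G(S)$ be the closure of the set of schedules inside $S$. It is closed under products, and by Lemma 1 it contains $\mathbf E_{S'}$ for all non-empty $S'\subseteq S$. Factors from $\mathcal G(K)$ and $\mathcal G(V)$ can be approximated arbitrarily well without bridging meetings, so we use them freely.

**Lemma 2** (Iteration). *Let $j\ge2$ and $c,C>0$. If $\ell_0$ is large enough and $\ell_{i+1}\ge F_j(\lfloor c\ell_i\rfloor)-C$ for all $i$, then $\ell_i\ge\max\{\ell_0,F_{j+1}(i)\}$.*

*Proof.* We may assume $c\le1$. The sequence is non-decreasing because $F_j(n)\ge2^n$. By (2), every large integer $n$ satisfies
$$F_j(2n)-C\ge2^nF_j(n)-C\ge(2/c)F_j(n).$$
Hence $\ell_i\ge(2/c)n$ implies $\ell_{i+1}\ge(2/c)F_j(n)$, and the claim follows by induction. $\square$

For $S=\{1,\dots,k\}$ with $k\ge2$, let $\mathbf u=\mathbf e_1-\mathbf 1_S/k$. Define the set of *multipliers*
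$$\Lambda_k=\{f\in\mathbb R:\ \mathbf W\mathbf u=f\mathbf u\ \text{ for some }\mathbf W\in\mathcal G(S)\}.$$
It contains $0$ and is closed under multiplication. By symmetry, it does not depend on which node is distinguished. By (1), $1-2a\in\Lambda_2$.

**Lemma 3** (Adding a node). *For $k\ge3$ we have $-(k-1)^{-3}\in\Lambda_k$. For $k\ge2$ and $f\in\Lambda_k$,*
$$\rho(1+\theta f)\in\Lambda_{k+1},\qquad\text{where }\ \rho=\Big(\frac{k-1}{2k}\Big)^2,\quad\theta=\frac{k+1}{k-1}.$$

*Proof.* For any $\mathbf W\in\mathcal G(S)$, the vector $\mathbf E_{S\setminus\{1\}}\mathbf W\mathbf u$ is a multiple of $\mathbf u$. Comparing first entries shows that
$$\frac{k[\mathbf W]_{11}-1}{k-1}\in\Lambda_k . \tag{4}$$
The matrix $\mathbf E_{S\setminus\{3\}}\mathbf E_{S\setminus\{2\}}$ has $(1,1)$ entry $(k-2)/(k-1)^2$. This gives the first claim.

If $\mathbf W\mathbf u=f\mathbf u$, then $[\mathbf W]_{11}=(1+(k-1)f)/k$. The diagonal entry of $\mathbf E_{\{1,k+1\}}\mathbf W\mathbf E_{\{1,k+1\}}$ at node $k+1$ is $(1+[\mathbf W]_{11})/4$. Apply (4) to the $k+1$ nodes, with node $k+1$ distinguished. The resulting multiplier is $\big((k-1)^2+(k^2-1)f\big)/(4k^2)=\rho(1+\theta f)$. $\square$

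Set $k_0=2$ if $a\neq1/2$, and $k_0=3$ if $a=1/2$.

**Lemma 4** (Density of the multipliers). *For each $k>k_0$ there is $c>0$ such that, for every real $t\ne0$ with $|t|$ small enough, $\Lambda_k$ contains a number $t(1-\eta)$ with*
$$0\le\eta\le2^{-F_{k-k_0}(\lfloor c\log(1/|t|)\rfloor)} .$$

*Proof.* Since $\Lambda_k$ contains a fixed negative number, it is enough to treat $t>0$.

The set $\Lambda_{k_0}$ contains all powers of a number in $(0,1)$, namely $(1-2a)^2$ or $1/64$. So for $k=k_0$ the statement holds with the weaker bound $0\le\eta\le\eta_0$, where $\eta_0<1$ is a constant. We use this as the base of an induction and pass from $k\ge k_0$ to $k+1$.

With $\rho,\theta$ as in Lemma 3, write $t=\rho^ne^{s_0}$, where $n$ is an integer and $0\le s_0<\ln(1/\rho)$. Then $n$ is of order $\log(1/t)$. We choose non-negative $f_1,\dots,f_n\in\Lambda_k$ so that the residuals
$$s_i=s_{i-1}-\ln(1+\theta f_i)$$
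stay non-negative. By Lemma 3, $\Lambda_{k+1}$ then contains
$$\prod_{i=1}^n\rho(1+\theta f_i)=te^{-s_n}\in[t(1-s_n),\,t].$$
It remains to make $s_n$ small.

Fix a small constant $s_*>0$, and fix $f\in\Lambda_k$ with $0<\ln(1+\theta f)\le s_*$. A bounded number of uses of this $f$ brings the residual into $[0,s_*]$. If the residual ever vanishes, all later $f_i$ are taken to be $0$.

Otherwise let $t'=(e^{s_i}-1)/\theta$. Since $\theta>1$ and $s_*$ is small, $t'\le s_i$. The induction hypothesis provides $f_{i+1}=t'(1-\eta)$. By concavity,
$$(1-\eta)s_i\le\ln(1+\theta f_{i+1})\le s_i,$$
so $0\le s_{i+1}\le\eta s_i$. In terms of $\ell_i=\log(1/s_i)$, each such step has the following effect.

- If $k=k_0$, it adds at least a positive constant to $\ell_i$.
- If $k=k_0+1$, it gives $\ell_{i+1}\ge\ell_i+2\lfloor c\ell_i\rfloor\ge(1+c)\ell_i$.
- If $k\ge k_0+2$, it gives $\ell_{i+1}\ge F_{k-k_0}(\lfloor c\ell_i\rfloor)$, and Lemma 2 applies.

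There are $n-O(1)$ such steps. In all three cases $\ell_n\ge F_{k+1-k_0}(\lfloor c'n\rfloor)$ for some $c'>0$ and all large $n$, as required. $\square$

*Proof of Proposition 1.* Let $j=m-k_0\ge2$. In both cases of the proposition we must reach error $1/F_{j+1}(db-C)$. Define
$$\mathbf u_0=\frac{\mathbf 1_V}{q}-\frac{\mathbf 1_K}{m},\qquad \mathbf u_K=\mathbf e_1-\frac{\mathbf 1_K}{m},\qquad \mathbf u_V=\mathbf e_M-\frac{\mathbf 1_V}{q}.$$
A *state* is a vector $\mathbf x=r\mathbf u_0+z\mathbf u_K+y\mathbf u_V$. If $q=1$, the coefficient $y$ plays no role. Without bridging meetings we can multiply $z$ by any element of $\Lambda_m$, and we can set $y$ to zero. If $q=m$, we can also multiply $y$ by any element of $\Lambda_m$. Each of these operations leaves the other two coefficients unchanged.

We start from $\mathbf u_0$ and drive $r$ towards zero, stopping if it vanishes.

*Step 1: a small initial ratio.* Let $U=\{5,\dots,M\}$. First average over $U\cup\{1,2\}$. Then repeat the following cycle: average over $U\cup\{1,3\}$, then over $\{1,2\}$, then over $\{3,4\}$.

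Between cycles, the vector has a common value $\xi$ on $U$, and $x_1=x_2>x_3=x_4$. Its entries sum to zero, so $x_1+x_3=-(M-4)\xi/2$. One cycle therefore halves $x_1-x_3$ and multiplies $\xi$ by $\frac{M-4}{2(M-2)}$. Hence $\xi/x_1\to0$.

After enough cycles, apply $\mathbf E_{K\setminus\{1\}}\mathbf E_V$. The result is a state with $r=q\xi$ and $z=(mx_1+q\xi)/(m-1)$. For any prescribed constant $\ell_0$, we thus obtain $|r|<2^{-\ell_0}|z|$. This strict inequality survives when all factors before $\mathbf E_{K\setminus\{1\}}\mathbf E_V$ are replaced by sufficiently accurate schedules. Step 1 therefore costs a constant number $b_0$ of bridging meetings.

*Step 2: the effect of one bridging meeting.* There are two options.

- Node $M$ meets node $1$. Put $\sigma=1$.
- Node $M$ meets node $2$, and then $K\setminus\{1\}$ is averaged. Put $\sigma=-1/(m-1)$.

In either case node $M$ gains
$$\tau=a\Big[\sigma\Big(1-\frac1m\Big)z-\Big(1-\frac1q\Big)y-\Big(\frac1q+\frac1m\Big)r\Big],$$
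and the new state has coefficients
$$r'=r+\tau=\lambda r+\mu z-\nu y,\qquad z'=z-\sigma\tau,\qquad y'=y+\tau. \tag{5}$$
Here $\lambda=1-a(1/q+1/m)$, $\mu=a\sigma(1-1/m)\neq0$ and $\nu=a(1-1/q)$. The two options give different values of $\sigma\mu$, and we fix one with $\sigma\mu\ne\lambda$. If $\lambda=0$, setting $z=y=0$ before the meeting gives $r'=0$. So assume $\lambda\ne0$.

*Step 3: a round.* Suppose $0<|r|\le2^{-\ell}|z|$, with $\ell$ large. Let $R(\ell)=F_j(\lfloor c\ell\rfloor)$, where $c$ is half the constant of Lemma 4 for $k=m$. Applying that lemma to $t=-\lambda r/(\mu z)$, we replace $z$ by
$$-\frac{\lambda r}{\mu}(1-\eta),\qquad0\le\eta\le2^{-R(\ell)}.$$

In a *single round* we then set $y=0$ and perform the bridging meeting. By (5), $r'=\lambda\eta r$.

A *double round* is available when $q=m$ and also $|r|\le2^{-\ell}|y|$. The number $\tilde t=\lambda\eta r/(\nu y)$ satisfies $|\tilde t|\le2^{-R(\ell)}$. By Lemma 4, or trivially if $\tilde t=0$, we can replace $y$ by $\lambda\eta r(1-\tilde\eta)/\nu$ with $0\le\tilde\eta\le2^{-R(R(\ell))}$. The bridging meeting then gives $r'=\lambda\eta\tilde\eta r$.

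In both kinds of round $\tau=r'-r=-r(1+O(\eta))$. Therefore
$$z'=r\big(\sigma-\lambda/\mu+O(\eta)\big),\qquad y'=-r\big(1+O(\eta)\big).$$
By the choice of $\sigma$, both are at least a constant times $|r|$ in modulus. Consequently $|r'|\le2^{-\ell'}\min\{|z'|,|y'|\}$, where $\ell'=R(\ell)-O(1)$ after a single round and $\ell'=R(R(\ell))-O(1)$ after a double round.

*Step 4: conclusion.* Choose $\ell_0$ large and perform $i\geq 1$ rounds. The first is single, and the others are double if $q=m$ and single otherwise. By Lemma 2, we end with $|r|\le2^{-\ell}|z|$ for some $\ell\ge\max\{\ell_0,F_{j+1}(d(i-1))\}$. All entries stay in $[-1,1]$, so $|z|\le2$ and $|r|<1/\ell$.

Let $\mathbf W$ be the product of all operations, and let $\mathbf E=\mathbf E_K\mathbf E_V$. The matrix $\mathbf E-\mathbf J$ is the orthogonal projection onto $\mathbf u_0$, and $\mathbf E\mathbf W\mathbf u_0=r\mathbf u_0$. Hence
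$$\|\mathbf E\mathbf W\mathbf E-\mathbf J\|=|r|<\frac1{F_{j+1}(d(i-1))}.$$
This also holds if we stopped early with $r=0$. Replacing the factors from $\mathcal G(K)$ and $\mathcal G(V)$ by accurate schedules preserves the inequality. At most $b_0+i$ bridging meetings are used. $\square$

## 5 Lower Bound for Arbitrary Schedules

A schedule can be arbitrarily long between two bridging meetings. We first bound the error of products that have a short description, and then approximate every schedule by such a product.

Let $\boldsymbol\phi=\mathbf u_0/\|\mathbf u_0\|$. Since $\mathbf J\boldsymbol\phi=0$, we have $\|\mathbf W-\mathbf J\|\ge|\boldsymbol\phi^T\mathbf W\boldsymbol\phi|$. A *letter* is one of the following matrices:

- a bridging meeting;
- a power $\mathbf A_{ij}^n$, with arbitrary $n\ge0$, of a non-bridging meeting;
- a matrix $\mathbf E_S$ with $S$ inside one region.

**Definition 1** (Generic weight). The weight $a$ is *generic* if, for all large $N$, every product $\mathbf W$ of at most $N$ letters, at most $\log N$ of them bridging, satisfies
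$$|\boldsymbol\phi^T\mathbf W\boldsymbol\phi|\ge2^{-N\log^3N}. \tag{6}$$

**Lemma 5.** *Let $m\ge 4$. Almost every $a\in(0,1)$ is generic. If $M$ is prime, $a=1/2$ is generic.*

The proof is in Appendix B. We also need the functions
$$g(N)=N\lceil\log N\rceil^5,\qquad H_3=g,\qquad H_{k+1}(N)=H_k^{(g(N))}\big(g(N)\big).$$
On the integers $N\ge2$ they are increasing, and $N\le H_k(N)\le H_{k+1}(N)$. Appendix C shows that, for $4\le k\le m$, all large $N$ and all $i\ge0$,
$$\big(H_k^{(i)}(N)\big)^4\le F_{k-1}\big(i+\log^*(N^4)\big). \tag{7}$$

*Proof of Proposition 2.* Let $a$ be generic, let $N_0$ be a large constant, and let $\mathbf W$ have $b$ bridging meetings.

We maintain an exact factorization of $\mathbf W$ into letters and *blocks*. A block of rank $k\ge3$ is a schedule inside a specified set $S$ of $k$ nodes of one region. A schedule inside at most two nodes of a region counts as a letter. We also maintain an integer $N\ge2^bN_0$ that bounds the number of factors.

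Initially the factors are the $b$ bridging meetings and, for each of the $b+1$ stretches around them, one schedule inside $K$ and one inside $V$. This is possible because meetings in different regions commute. We start with $N=N_1:=2^bN_0\ge3b+2$.

As long as some block has fewer than $N\log^4N$ sweeps, we *open* it. This means that we factor it by Lemma 1(2) and replace $N$ by $g(N)$. The new factors are letters or blocks of lower rank. The total number of factors is at most $N+3N\log^4N+1\le g(N)$, as required.

Let $n_k$ be the number of blocks of rank $k$. Each opening decreases $(n_m,\dots,n_3)$ lexicographically, so the process stops.

*The error when the process stops.* Every remaining block has at least $N\log^4N$ sweeps. By Lemma 1(1), replacing each block by its matrix $\mathbf E_S$ changes the product by at most $N\kappa^{N\log^4N}$. The new product has at most $N$ letters, of which $b\le\log N$ are bridging. By (6),
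$$\|\mathbf W-\mathbf J\|\ge2^{-N\log^3N}-N\kappa^{N\log^4N}\ge2^{-N^4}. \tag{8}$$

*The final value of $N$.* Consider the potential
$$\Phi=H_m^{(n_m)}\circ\cdots\circ H_3^{(n_3)}(N)\ \ge N .$$
Opening a block of rank 3 leaves $\Phi$ unchanged.

Suppose we open a block of rank $k\ge4$. Before the opening, the functions of index below $k$, followed by one copy of $H_k$, produce a value at least $H_k(N)$. After it, that copy of $H_k$ is gone, the argument is $g(N)$, and there are at most $g(N)$ functions of index below $k$. They produce a value at most
$$H_{k-1}^{(g(N))}(g(N))=H_k(N).$$
The rest of the composition is unchanged. So $\Phi$ never increases.

Initially $n_m=d(b+1)$, and the same estimate shows that the functions of lower index produce at most $H_m(N_1)$. The final $N$ is therefore at most $H_m^{(db+d+1)}(N_1)$. By (7),
$$N^4\le F_{m-1}\big(db+d+1+\log^*(N_1^4)\big).$$
Here $\log^*(N_1^4)\le\log^*b+O(1)$. Since $m-1\ge3$, inequality (2) gives $2^{N^4}\le F_{m-1}(db+\log^*b+C)$. Together with (8) and Lemma 5, this proves the proposition. $\square$

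## 6 Application to Markov Mobility: a Case Study

Assumption 1 of [1] asks that the contacts be a function of a stationary, irreducible and aperiodic Markov chain, and that the mean contact matrix be irreducible and aperiodic. We consider such models with at most one meeting per slot, and write $\mathbf A_{(s)}^{(k)}$ for the backward product over slots $s,\dots,k$. Proposition 2 applies to this product on every sample path. We now show what Proposition 1 implies for the rate per slot.

Take five nodes, with $m=4$ and $q=1$. Let $p$ be the probability that the remote node has a meeting in a given slot. If slots are independent, that node stays isolated for $n$ slots with probability $(1-p)^n$. Any bound $\mathbb E\|\mathbf A_{(s)}^{(k)}-\mathbf J\|\le C\beta^{k-s}$, of the kind used in [3], must then have $1-\beta\le p$. With memory, the rate can be polynomially larger.

**Proposition 3.** *Let $m=4$, $q=1$, $a\ne1/2$ and $\delta>0$. There are finite-state models satisfying Assumption 1 of [1], with $p$ arbitrarily small, such that on every sample path*
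$$\|\mathbf A_{(s)}^{(k)}-\mathbf J\|\le C\beta^{k-s}\quad\text{for all }k\ge s,\qquad\text{with }\ 1-\beta\ge p^{2/3+\delta}.$$
*Here $C$ and $\beta$ depend on the model.*

*Proof.* We first show that, for $\ell\ge2$, every schedule inside a set $S$ of $n\geq 2$ nodes is within $2^{-\ell}$ of a schedule inside $S$ of length $O(\ell^{n-1})$.

Let $C_1$ be a large constant. If there are at least $C_1\ell$ sweeps, replace the schedule by $\lceil C_1\ell\rceil$ repetitions of a spanning tree. By Lemma 1, both are within $2^{-\ell-1}$ of $\mathbf E_S$. If there are fewer sweeps and $n=2$, the schedule is already short. If there are fewer and $n\geq 3$, factor it into $O(\ell)$ schedules on fewer nodes, and shorten each by induction, with $\ell+O(\log\ell)$ in place of $\ell$.

Now let $\ell$ be large. Proposition 1 gives a schedule with error at most $2^{-\ell-1}$ and with $b\le\log^*\ell+O(1)$ bridging meetings. Shortening its $b+1$ internal stretches gives error at most $2^{-\ell}$ and length $O(b\ell^3)$. Append three meetings forming a triangle in $K$. Then add idle slots to reach length $T=\lceil C_2b\ell^3\rceil$, for a suitable constant $C_2$. Neither step increases the error.

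Repeat this period forever, inserting after each period an extra idle slot with probability $1/2$. The position in the period is a finite irreducible Markov chain with cycles of lengths $T$ and $T+1$. We take its stationary version. The contact graph is connected, because the error is below one, and it contains a triangle. Assumption 1 therefore holds.

The slots $s,\dots,k$ contain at least $(k-s)/(T+1)-2$ complete periods. The bound follows with $C=4^\ell$ and $\beta=2^{-\ell/(T+1)}$. Finally, $p=b/(T+\frac12)=\Theta(\ell^{-3})$ and $1-\beta=\Theta(\ell^{-2}/b)$. $\square$

## 7 Conclusion

For almost every weight and $m\ge4$, the best order of meetings needs $(1+o(1))\,\alpha_{m-1}(1/\varepsilon)/d$ bridging meetings to reach accuracy $\varepsilon$. This identifies how far the block-by-block analysis of [1] can be improved when the cost is the use of a bottleneck.

The schedules are designed for the given weight, and we do not suggest that natural mobility produces them. The results concern the consensus product, and we claim no corresponding improvement of the optimization error. For $a=1/2$, $M$ prime and $m\ge5$, our two bounds differ by one level of the hierarchy. We leave this gap open, as well as the case $m\le3$.

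## A Proof of Lemma 1

*Part 1.* Meetings inside $S$ fix the range of $\mathbf E_S$ pointwise. They preserve its orthogonal complement, which consists of the zero-sum vectors supported on $S$. It is enough to show that one sweep contracts every such vector $\mathbf x\neq0$ by $\kappa$.

The entries of $\mathbf x$ on $S$ span an interval of length at least $\|\mathbf x\|/\sqrt M$. Two consecutive values therefore differ by some $\Delta\ge\|\mathbf x\|/M^{3/2}$. Split $S$ at this gap.

The sweep contains a meeting between the two parts. Until the first such meeting, the values of each part stay in their initial convex hull. At that meeting the two values thus differ by at least $\Delta$, and the squared norm drops by at least $2a(1-a)\Delta^2$. No meeting increases the norm.

*Part 2.* A schedule that does not connect $S$ is the product of two commuting schedules on complementary proper subsets of $S$. This applies to each sweep without its last meeting, and to the remainder after the last sweep. The last meeting of a sweep is a schedule on two nodes. In total there are $3s+2$ factors. $\square$

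## B Proof of Lemma 5

*One product.* Put $w=1-2a$ and fix $0<\omega<1$. Constants here depend only on $\omega$ and $M$. Take a product of letters with at most $b$ bridging letters, where $b\ge1$, and let $f(w)=\boldsymbol\phi^T\mathbf W\boldsymbol\phi$.

By (1), $f$ is a polynomial with $|f|\le1$ on the closed complex unit disc. Non-bridging letters fix $\boldsymbol\phi$, and bridging letters are within $|1-w|$ of $\mathbf I$. Hence $f(w_0)\ge1/2$ at $w_0=1-1/(2b)$.

Factor out the zeros $\zeta$ of $f$ in the open disc, with multiplicity:
$$f=h\prod_\zeta Q_\zeta,\qquad Q_\zeta(w)=\frac{w-\zeta}{1-\bar\zeta w}.$$
The function $h$ has no zeros in the open disc, and $|h|\le1$ there by the maximum principle. Also $|h(w_0)|\ge1/2$. Harnack's inequality for $-\ln|h|$ gives $|h(w)|\ge e^{-O(b)}$ for $|w|\le\omega$.

For the other factors we use the identity
$$1-|Q_\zeta(w)|^2=\frac{(1-|w|^2)(1-|\zeta|^2)}{|1-\bar\zeta w|^2}.$$
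At $w_0$ the right side is at least $(1-|\zeta|^2)/(8b)$. The left sides sum to at most $\ln4$, since $\prod_\zeta|Q_\zeta(w_0)|\ge1/2$. Thus $\sum_\zeta(1-|\zeta|^2)=O(b)$.

If $|\zeta|\ge(1+\omega)/2$ and $|w|\le\omega$, the identity gives $|Q_\zeta(w)|^{-2}\le1+O(1-|\zeta|^2)$. These factors therefore have product at least $e^{-O(b)}$ in modulus. There are only $O(b)$ other zeros, and each satisfies $|Q_\zeta(w)|\ge|w-\zeta|/2$.

Remove the points within $\delta$ of these other zeros. We obtain a constant $C$ such that, for $0<\delta\le1/2$,
$$\operatorname{meas}\{w\in[-\omega,\omega]:|f(w)|<\delta^{Cb}\}\le Cb\,\delta. \tag{9}$$

*All products.* First allow only powers with exponent at most $N^2$. For large $N$ there are then at most $N^3$ letters, including the identity, and so at most $N^{3N}$ products of at most $N$ letters.

Apply (9), with $b=\log N$ and $\delta=N^{-4N}$, to each product with at most $\log N$ bridging letters. The union of the exceptional sets has measure at most $CN^{-N}\log N$, which is summable in $N$. By the Borel–Cantelli lemma, for almost every $w\in[-\omega,\omega]$ and all large $N$, all these products satisfy
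$$|f(w)|\ge2^{-4CN\log^2N}.$$

By (1), a power with exponent above $N^2$ is within $\omega^{N^2}$ of the letter $\mathbf E_{\{i,j\}}$. With arbitrary exponents we therefore have, for large $N$,
$$|f(w)|\ge2^{-4CN\log^2N}-N\omega^{N^2}\ge2^{-N\log^3N}.$$
Letting $\omega\to1$ along a sequence proves the first claim.

*The weight $1/2$.* In this case every letter, and also $\mathbf E=\mathbf E_K\mathbf E_V$, becomes an integer matrix after multiplication by $m!$. We have
$$\mathbf E\mathbf W\mathbf E=\mathbf J+f\boldsymbol\phi\boldsymbol\phi^T,\qquad f=\operatorname{tr}(\mathbf W\mathbf E)-1 .$$
The prime $M>m$ does not divide $m!$, so no entry of $\mathbf E\mathbf W\mathbf E$ equals $1/M$. Hence $f\ne0$. Since $f$ is an integer multiple of $(m!)^{-N-1}$, inequality (6) follows for large $N$. $\square$

## C Proof of Equation (7)

We prove (7) by induction on $k\ge4$, together with the bound
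$$H_k(N)\le F_{k-2}(N^3)\qquad\text{for large }N. \tag{10}$$

For large $x$ we have $\sqrt{\log g(x)}\le\sqrt{\log x}+1$. Hence
$$\log H_4(N)\le\big(\sqrt{\log N}+g(N)+1\big)^2\le N^3,$$
which is (10) for $k=4$.

Assume (10) for $k$. For large $N$ we have $F_{k-2}(N^3)^4\le F_{k-2}(N^4)$. This is immediate for $k=4$ and follows from (2) for $k\ge5$. Thus $H_k(N)^4\le F_{k-2}(N^4)$. Iterating and using (3),
$$\big(H_k^{(i)}(N)\big)^4\le F_{k-2}^{(i)}(N^4)\le F_{k-1}\big(i+\alpha_{k-1}(N^4)\big).$$
Since $\alpha_{k-1}\le\log^*$, this gives (7) for $k$.

Finally, (7) gives
$$H_{k+1}(N)\le F_{k-1}\big(g(N)+\log^*(g(N)^4)\big)\le F_{k-1}(N^3),$$
which is (10) for $k+1$. $\square$
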